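\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathrm{av}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hd}{\mathrm{head}}
\newcommand{\tl}{\mathrm{tail}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On Explicit Terminal Embeddings of Sparse Vectors\\ Below the Quadratic Barrier}
\author{Claude}
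\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random matrix with $\mathcal{O}(\eps^{-2}s\log(eN/s))$ rows preserves the Euclidean distances between all $s$-sparse vectors in $\R^N$ up to a factor $1\pm\eps$. The known explicit matrices with this property need a number of rows that is essentially quadratic in $s$. We show that nonlinear maps avoid this barrier. For every fixed $\alpha>0$ we construct a map $f\colon\R^N\to\R^m$, computable in deterministic polynomial time, with $m\le s^{1+\alpha}(\eps^{-1}\log N)^{\mathcal{O}_\alpha(1)}$ and
\[
(1-\eps)\|\x-\y\|_2\le\|f(\x)-f(\y)\|_2\le(1+\eps)\|\x-\y\|_2\qquad\forall\, s\text{-sparse }\x\quad\forall\,\y\in\R^N .
\]
Thus $f$ is a terminal embedding of the sparse vectors. It is globally Lipschitz, and it permits uniform, noise-stable $\ell_2/\ell_2$ recovery in polynomial time. The construction works in $\ell_p$ for every fixed $1<p<\infty$. A non-explicit variant attains the optimal dimension $\mathcal{O}(s\log(eN/s))$ for fixed $p$ and $\eps$, whereas for $p\ne2$ and large $N$ linear maps need $\Omega(s^p)$ rows. We also give explicit terminal embeddings of the $n\times n$ matrices of rank at most $r$ in dimension $n^{1+\alpha}(\eps^{-1}r\log n)^{\mathcal{O}_\alpha(1)}$.
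\end{abstract}

\section{Introduction}

The Johnson--Lindenstrauss lemma \cite{JL} embeds any $n$ points of a Euclidean space into $\mathcal{O}(\eps^{-2}\log n)$ dimensions while changing their distances by a factor of at most $1\pm\eps$. We will need this notion, and a stronger one, in every $\ell_p$ norm. Let $X\subseteq\R^N$. A map $f\colon X\to\R^m$ is an \textbf{$\eps$-embedding} of $X$ in $\ell_p$ if
\begin{equation}\label{eq:emb}
(1-\eps)\|\x-\y\|_p\le\|f(\x)-f(\y)\|_p\le(1+\eps)\|\x-\y\|_p
\end{equation}
for all $\x,\y\in X$. A map $f\colon\R^N\to\R^m$ is a \textbf{terminal embedding} of $X$ in $\ell_p$ with distortion $\eps$ if \eqref{eq:emb} holds for all $\x\in X$ and all $\y\in\R^N$.

Terminal embeddings are due to Elkin, Filtser, and Neiman \cite{EFN}. For finite Euclidean sets, Mahabadi, Makarychev, Makarychev, and Razenshteyn \cite{MMMR} obtained arbitrarily small distortion, and Narayanan and Nelson \cite{NN} reached the Johnson--Lindenstrauss dimension. Chiclana, Iwen, and Roach \cite{CIR} then treated infinite sets, with a dimension governed by the Gaussian width of the unit secants. One of their applications concerns the set $\Sigma_s\subseteq\R^N$ of vectors with at most $s$ nonzero entries. It has a Euclidean terminal embedding in dimension $\mathcal{O}(\eps^{-2}s\log(eN/s))$, and hence the best $s$-term approximation error
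\[
\sigma_s(\y):=\min_{\x\in\Sigma_s}\|\x-\y\|_2
\]
of every $\y\in\R^N$ can be estimated from $f(\y)$.

The construction in \cite{CIR} extends a random matrix. For a finite set such randomness can be removed in time polynomial in the number of points \cite{EIO}, but a net of the unit vectors in $\Sigma_s$ has exponentially many points. In fact, a linear Euclidean $\eps$-embedding of $\Sigma_s$ is a matrix with the restricted isometry property (RIP) of order $2s$ \cite{CT,FR}, and constructing such matrices is a well-known open problem. Arguments based on coherence, such as DeVore's \cite{DeVore}, use at least of order $s^2$ rows. To our knowledge, the only unconditional method that does better is that of Bourgain, Dilworth, Ford, Konyagin, and Kutzarova \cite{BDFKK}. It gives $s^{2-c}$ rows for a very small $c>0$ and a restricted range of $N$. Gamarnik \cite{Gamarnik} relates the problem to the construction of Ramsey graphs.

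Outside the Euclidean case linear maps face an obstruction even when randomness is allowed. Adjacency matrices of expanders embed $\Sigma_s$ in $\ell_1$ with $\mathcal{O}(s\log(eN/s))$ rows for fixed $\eps$ \cite{BGIKS}. However, Allen-Zhu, Gelashvili, and Razenshteyn \cite{AGR} proved that for fixed $p\in(1,\infty)\setminus\{2\}$ a linear embedding with bounded distortion needs $\Omega(s^p)$ rows once $N$ is a large enough power of $s$. The closest nonlinear result that we know is due to Silwal, Woodruff, and Zhang \cite{SWZ}. For fixed $\eps$ and any $p$, they use random hashing and maxima to embed a finite set $X$ of \emph{nonnegative} $s$-sparse vectors into about $s\log|X|$ dimensions. This is again quadratic in $s$ when $X$ contains all binary $s$-sparse vectors.

In this paper we show that nonlinear maps overcome both obstacles. Linearity is a natural property to give up here, since a terminal embedding with $m<N$ can never be linear. In the Euclidean case, and for fixed distortion, nonlinearity cannot improve on the dimension achieved by random matrices \cite{IST}. It does let us come close to that dimension with no randomness at all.

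\subsection{Deterministic Compression That Preserves Distances}

A sparse vector is easily compressed by listing its nonzero entries and their positions. Such a list is not a point of a normed space in any useful sense: an arbitrarily small change of the vector can change the list completely. An embedding provides more. Any method that depends only on distances, such as nearest neighbor classification, can be run on the compressed data, and noise in the compressed vector corresponds to an error of comparable size in the original one.

The terminal property extends these benefits to data that are only approximately sparse. Let $f$ be a Euclidean terminal embedding of $\Sigma_s$ with distortion $\eps\le1$. Comparing $\y$ with its best $s$-term approximation gives
\[
\big|\,\|f(\y)-f(\z)\|_2-\|\y-\z\|_2\,\big|\le\eps\|\y-\z\|_2+4\,\sigma_s(\y)\qquad\forall\,\y,\z\in\R^N .
\]
When $f$ is explicit, this guarantee has no failure probability. Parties who agree only on the numbers $N$, $s$, and $\eps$ can compress their data separately and compare the results.

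\subsection{The Main Results and Applications}

We call a family of maps \textbf{explicit} if a deterministic algorithm, given the parameters and a rational input, computes the output to any requested number of bits in time polynomial in that number, the input length, the ambient dimension, and $1/\eps$. The exponents $p$ and $\alpha$ below are regarded as fixed. Throughout, $N\ge3$, $1\le s\le N$, and $\eps\in(0,1/2]$.

\begin{Theorem}\label{thm:explicit}
Fix a rational $p\in(1,\infty)$ and $\alpha>0$. There is an explicit terminal embedding $f\colon\R^N\to\R^m$ of $\Sigma_s$ in $\ell_p$ with distortion $\eps$ and
\[
m\le s^{1+\alpha}\left(\frac{\log N}{\eps}\right)^{C_{p,\alpha}} .
\]
There is also an explicit one with $m\le s\exp\big(C_p\log^3(\eps^{-1}\log N)\big)$. Both maps are Lipschitz on all of $\R^N$ with a universal constant.
\end{Theorem}

\begin{remark}
Theorem~\ref{thm:explicit} does not produce an explicit RIP matrix. The restriction of $f$ to $\Sigma_s$ is piecewise linear, and its linear pieces depend on the support of the input and on the relative sizes of its entries.
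\end{remark}

With linear measurements, recovering every $\y\in\R^N$ up to an error $C\sigma_s(\y)$ requires $m=\Omega(N)$, even for $s=1$ \cite[Section 5]{CDD}. Our maps admit such a guarantee, together with stability under adversarial noise and a simple decoder.

\begin{Corollary}\label{cor:recovery}
Let $f$ be either map of Theorem~\ref{thm:explicit} with $p=2$ and $\eps=1/4$. There is a deterministic iteration, with polynomially many arithmetic operations per step, whose iterates $\x^t\in\Sigma_s$ on input $f(\y)+\be$ satisfy
\[
\|\x^t-\y\|_2\le16\,\sigma_s(\y)+12\|\be\|_2+2^{-t}\|\y\|_2\qquad\forall\,\y\in\R^N\quad\forall\,\be\in\R^m .
\]
\end{Corollary}

If we do not insist on explicitness, we can determine the optimal dimension for each fixed $p$ and $\eps$. The special role of $p=2$ found in \cite{AGR} then disappears.

\begin{Theorem}\label{thm:optimal}
For every $p\in(1,\infty)$ there is a terminal embedding $f\colon\R^N\to\R^m$ of $\Sigma_s$ in $\ell_p$ with distortion $\eps$ and
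\[
m\le s\cdot\min\left\{e^{C_p/\eps}\log\frac{eN}{s},\ \left(\frac{\log N}{\eps}\right)^{C_p}\right\}.
\]
It is Lipschitz on $\R^N$ with a universal constant. Conversely, every $\frac12$-embedding of $\Sigma_s$ in $\ell_p$ has $m\ge cs\log(eN/s)$, where $c>0$ is universal.
\end{Theorem}

Our last result concerns matrices with the Frobenius norm. Random linear maps embed the $n\times n$ matrices of rank at most $r$ into $\mathcal{O}(nr)$ dimensions for fixed $\eps$ \cite{CP}. No map can use fewer than $nr$, since this set contains a subspace of that dimension.

\begin{Theorem}\label{thm:rank}
Fix $\alpha>0$, and let $n\ge3$ and $1\le r\le n$. There is an explicit Euclidean terminal embedding $f\colon\R^{n\times n}\to\R^m$ of the matrices of rank at most $r$ with distortion $\eps$ and
\[
m\le n^{1+\alpha}\left(\frac{r\log n}{\eps}\right)^{C_\alpha}.
\]
It is Lipschitz on $\R^{n\times n}$ with a universal constant.
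\end{Theorem}

This is close to optimal when $r/\eps=n^{o(1)}$. We do not obtain a nearly linear dependence on $r$.

Section~\ref{sec:prelim} collects the facts about expanders that we use. Section~\ref{sec:sparse} proves Theorem~\ref{thm:explicit}, Corollary~\ref{cor:recovery}, and Theorem~\ref{thm:optimal}. Section~\ref{sec:rank} proves Theorem~\ref{thm:rank}.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$, and we let $q=p/(p-1)$. The letters $C,c$ denote positive constants that may change from line to line and depend only on their subscripts. For $t\in\R$ and $\mu\ge0$, the \textbf{clipping} of $t$ at level $\mu$ is
\[
[t]_\mu:=\sgn(t)\min\{|t|,\mu\}.
\]
Both $[t]_\mu$ and $t-[t]_\mu$ are $1$-Lipschitz in each of their two variables.

Let $v_1^*\ge v_2^*\ge\cdots$ be the moduli of the entries of a vector $\bv$ in decreasing order, followed by zeros. For an integer $k\ge1$ define the \textbf{trimmed mean}
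\[
\tau_k(\bv):=\frac1k\sum_{l=k+1}^{2k}v_l^* .
\]
Since $v_{2k}^*\le\tau_k(\bv)\le v_{k+1}^*$, it has the following two properties.
\begin{itemize}
\item[(T1)] Fewer than $2k$ entries of $\bv$ have modulus greater than $\tau_k(\bv)$.
\item[(T2)] If $\bv$ has at most $k$ nonzero entries, then $\tau_k(\bv)=0$.
\end{itemize}
Moreover, $k\tau_k(\bv)$ is the difference of the two norms $\sum_{l\le2k}v_l^*$ and $\sum_{l\le k}v_l^*$, and the first is at most twice the second. Hence
\begin{equation}\label{eq:trim}
|\tau_k(\bu)-\tau_k(\bv)|\le\frac3k\sum_{l\le k}(\bu-\bv)_l^* .
\end{equation}

Functions $h_1,\dots,h_D\colon[N]\to[B]$ form a \textbf{$(k,\delta)$-expander} if
\[
\sum_{a=1}^D|h_a(I)|\ge(1-\delta)D|I|\qquad\text{for all }I\subseteq[N]\text{ with }|I|\le k .
\]
The $M:=DB$ pairs $j=(a,z)\in[D]\times[B]$ are its \textbf{buckets}, and $\Gamma_j:=h_a^{-1}(z)$ is the set of indices in bucket $j$. Each index $i$ lies in the $D$ buckets $j(i,a):=(a,h_a(i))$. Repeating every $h_a$ the same number of times preserves the expansion property. If $k>N$, we may replace $k$ by $N$.

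\begin{Lemma}\label{lem:expanders}
Let $1\le k\le N$, $\delta\in(0,1/2]$, and $\alpha>0$. There are $(k,\delta)$-expanders with
\begin{enumerate}
\item $M\le k^{1+\alpha}(\delta^{-1}\log N)^{C_\alpha}$ \textup{(Guruswami, Umans, and Vadhan \cite{GUV})};
\item $M\le k\exp\big(C\log^3(\delta^{-1}\log N)\big)$ \textup{(Capalbo, Reingold, Vadhan, and Wigderson \cite{CRVW})};
\item $M\le C\delta^{-2}k\log(eN/k)$.
\end{enumerate}
The first two can be constructed deterministically in time polynomial in $N$ and $1/\delta$.
\end{Lemma}

The cited papers construct bipartite graphs of left degree $D$, and we take $h_a(i)$ to be the $a$-th neighbor of $i$. This costs an extra factor $D$ in $M$, which the bounds absorb. Whenever a bound exceeds $N$ we use the identity function instead. Item (3) is the usual probabilistic estimate. Take independent uniform values with $B=\lceil e^3k/\delta\rceil$ and $D=\lceil\delta^{-1}\log(eN/k)\rceil$. By Chernoff's bound, a given set of size $l\le k$ fails with probability at most $(l/(e^2k))^{\delta Dl}$. Multiplying by $(eN/l)^l$ gives at most $e^{-l}$, and $\sum_{l\ge1}e^{-l}<1$.

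We use expansion only through the following standard lemma; compare \cite{BGIKS}. Empty buckets are ignored in all sums.

\begin{Lemma}\label{lem:collision}
Consider a $(k,\delta)$-expander and a nonnegative vector $\omega\in\Sigma_k$. For each bucket $j$ let $\iota(j)\in\Gamma_j$ maximize $\omega_i$ over $\Gamma_j$. Then
\[
\sum_j\ \sum_{i\in\Gamma_j\setminus\{\iota(j)\}}\omega_i\le\delta D\sum_i\omega_i .
\]
Moreover, if $|I|\le k$, there are at most $2\delta D|I|$ pairs $(i,a)\in I\times[D]$ for which bucket $j(i,a)$ contains another element of $I$.
\end{Lemma}

\begin{proof}
If $\omega$ is the indicator of $I$, the left side equals $D|I|-\sum_a|h_a(I)|\le\delta D|I|$. The general case follows by integrating over the level sets of $\omega$. For the last claim, a bucket containing $l\ge2$ elements of $I$ contributes $l\le2(l-1)$ pairs.
\end{proof}

\section{The Main Embedding Results and Their Proofs}\label{sec:sparse}

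Fix an expander. We equip arrays $W\in\R^{N\times D}$ with the norm
\[
\|W\|_\av:=\Big(\frac1D\sum_{i,a}|W_{ia}|^p\Big)^{1/p},
\]
so that the copying map $(J\x)_{ia}:=x_i$ is a linear isometry. The buckets partition the entries of an array: for $j=(a,z)$ we write $W|_j:=(W_{ia})_{i\in\Gamma_j}$.

Suppose that every bucket of $J\x$ had only a few nonzero entries. We could then compress each bucket with a known explicit matrix, because a cost that is polynomial in a very small sparsity is harmless. Some buckets, however, are overloaded. We cannot simply empty them, since a particular coordinate may lie only in overloaded buckets, and changes in that coordinate would then be lost. Our main step is to perturb $J$ by a map with small \emph{Lipschitz constant} in such a way that no bucket is overloaded. We then compress the buckets, and finally extend the result from sparse vectors to $\R^N$.

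\subsection{Lipschitz Load Balancing}

Coordinates that meet many overloaded buckets will be postponed to a later round. For sets, this kind of peeling is familiar from online matching in expanders \cite{MRS,BZ}. Repeated clipping of a vector also appears in the computation of Kashin representations \cite{LV}. What we need in addition is that the postponed part depend on the input with Lipschitz constant close to one. Two trimmed means accomplish this.

Given integers $L,b\ge1$ with $2b\le D$, define
\begin{align*}
\mu_j(\x)&:=\tau_L(\x|_{\Gamma_j}), & c_{ia}(\x)&:=[x_i]_{\mu_{j(i,a)}(\x)},\\
R(\x)_i&:=\sgn(x_i)\,\tau_b\big((c_{ia}(\x))_{a\in[D]}\big), & E(\x)_{ia}&:=c_{ia}(\x)-[c_{ia}(\x)]_{|R(\x)_i|},
\end{align*}
and let
\begin{equation}\label{eq:U}
U(\x):=J\x-JR(\x)-E(\x).
\end{equation}
Here $\mu_j$ is the threshold of bucket $j$, and $c_{ia}$ is the part of $x_i$ that lies below the threshold of its $a$-th bucket. The vector $R$ is postponed, the array $E$ is discarded, and the array $U$ is kept.

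\begin{Lemma}\label{lem:round}
Let $\eta\in(0,1)$, and set
\[
\beta=\big\lceil4(6/\eta)^p\big\rceil^{-1},\qquad L=\big\lceil(72/(\beta\eta))^q\big\rceil,\qquad\delta=(\beta\eta/72)^p .
\]
Consider a $(2s,\delta)$-expander for which $b=\beta D$ is an integer. Then for all $\x,\y\in\Sigma_s$:
\begin{enumerate}
\item every bucket of $U(\x)$ has fewer than $2L$ nonzero entries;
\item $|\supp R(\x)|\le\frac12|\supp\x|$;
\item $\|R(\x)-R(\y)\|_p\le(1+\eta)\|\x-\y\|_p$;
\item $\|E(\x)-E(\y)\|_\av\le\eta\|\x-\y\|_p$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Note that $|R(\x)_i|\le|x_i|$. If $|x_i|\le\mu_{j(i,a)}(\x)$, then $c_{ia}(\x)=x_i$ and $E(\x)_{ia}=x_i-R(\x)_i$, so $U(\x)_{ia}=0$. Thus (1) follows from (T1).

If $R(\x)_i\ne0$, then $x_i\neq0$, and by (T2) more than $b$ of the buckets of $i$ have a positive threshold. By (T2) again, each of these contains at least two elements of $\supp\x$. Lemma~\ref{lem:collision} gives $|\supp R(\x)|\le(2\delta/\beta)|\supp\x|$, which proves (2).

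For the remaining claims we first show that the thresholds move slowly. Let $\bv=\x-\y$, and choose $\iota(j)$ as in Lemma~\ref{lem:collision} for $\omega_i=|v_i|^p$. By \eqref{eq:trim} and H\"older's inequality,
\[
L^{1/p}|\mu_j(\x)-\mu_j(\y)|\le3L^{-1/q}|v_{\iota(j)}|+3\big\|\bv|_{\Gamma_j\setminus\{\iota(j)\}}\big\|_p .
\]
Every index lies in $D$ buckets, so Minkowski's inequality and Lemma~\ref{lem:collision} yield
\begin{equation}\label{eq:slow}
\Big(\frac LD\sum_j|\mu_j(\x)-\mu_j(\y)|^p\Big)^{1/p}\le3\big(L^{-1/q}+\delta^{1/p}\big)\|\bv\|_p\le\frac{\beta\eta}{12}\|\bv\|_p .
\end{equation}
Put $t_i=\min\{|x_i|,|y_i|\}$ and, with $j=j(i,a)$,
\[
W_{ia}:=\big|\min\{t_i,\mu_j(\x)\}-\min\{t_i,\mu_j(\y)\}\big|\le|\mu_j(\x)-\mu_j(\y)| .
\]
This entry vanishes unless $|x_i|>\mu_j(\x)$ or $|y_i|>\mu_j(\y)$. By (T1), each bucket of $W$ therefore has fewer than $4L$ nonzero entries, and \eqref{eq:slow} gives
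\begin{equation}\label{eq:W}
\|W\|_\av\le\frac{\beta\eta}{3}\|\bv\|_p .
\end{equation}

Fix $i$, and assume by symmetry that $|x_i|\ge|y_i|$. We pass from $\x$ to $\y$ in two steps. First replace $x_i$ by $y_i$ while keeping the thresholds $\mu_j(\x)$. For fixed thresholds, $R_i$ is the average of the clippings of the $i$-th coordinate at $b$ fixed levels, namely those of ranks $b+1,\dots,2b$ among the thresholds of its buckets. Hence $R_i$ and $c_{ia}$ change by at most $|v_i|$. Next replace the thresholds by $\mu_j(\y)$. This changes $c_{ia}$ by $W_{ia}$ in modulus, and \eqref{eq:trim} controls the change in $R_i$. We obtain
\begin{equation}\label{eq:twosteps}
|c_{ia}(\x)-c_{ia}(\y)|\le|v_i|+W_{ia},\qquad|R(\x)_i-R(\y)_i|\le|v_i|+\frac3\beta\cdot\frac1D\sum_aW_{ia}.
\end{equation}
Claim (3) follows from \eqref{eq:W}, \eqref{eq:twosteps}, and Jensen's inequality.

Finally,
\[
|E(\x)_{ia}-E(\y)_{ia}|\le|v_i|+|R(\x)_i-R(\y)_i|+W_{ia}.
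\]
By (T1), for each $i$ the left side is nonzero for fewer than $4b$ values of $a$. Consequently,
\[
\|E(\x)-E(\y)\|_\av\le(4\beta)^{1/p}(2+\eta)\|\bv\|_p+\|W\|_\av\le\Big(\frac\eta2+\frac\eta3\Big)\|\bv\|_p .\qedhere
\]
\end{proof}

\begin{Proposition}\label{prop:balance}
Let $\theta\in(0,1)$, $T=\lfloor\log_2s\rfloor+1$, and $\eta=\theta/(3T)$. Under the hypotheses of Lemma~\ref{lem:round}, define
\[
F(\x):=\sum_{t=0}^{T-1}U(R^t(\x)),
\]
where $R^t$ is the $t$-fold iterate of $R$. Then for all $\x,\y\in\Sigma_s$, every bucket of $F(\x)$ has at most $2LT$ nonzero entries, and
\begin{equation}\label{eq:F}
\|F(\x)-F(\y)-J(\x-\y)\|_\av\le\theta\|\x-\y\|_p .
\end{equation}
\end{Proposition}

\begin{proof}
By Lemma~\ref{lem:round}(2), all iterates $R^t(\x)$ lie in $\Sigma_s$ and $R^T(\x)=0$. The bound on the buckets follows from Lemma~\ref{lem:round}(1). By \eqref{eq:U} the sum telescopes to
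\[
F(\x)=J\x-\sum_{t<T}E(R^t(\x)).
\]
The last sum has Lipschitz constant at most $T\eta(1+\eta)^T\le\theta$ on $\Sigma_s$.
\end{proof}

\subsection{Compressing the Buckets}

Inside the buckets we use DeVore's matrices \cite{DeVore}, for which a crude estimate suffices.

\begin{Lemma}\label{lem:inner}
Let $k\ge1$, $\theta\in(0,1)$, and let $Q\ge k^{p+1}\lceil\log_2N\rceil/\theta$ be prime. For $i\in[N]$ let $P_i$ be the polynomial over $\mathbb{F}_Q$ whose coefficients are the binary digits of $i-1$. Define $\Psi\in\R^{Q^2\times N}$ by
\[
(\Psi\bv)_{u,z}=Q^{-1/p}\sum_{i\,:\,P_i(u)=z}v_i\qquad(u,z\in\mathbb{F}_Q).
\]
Then $\big|\|\Psi\bv\|_p^p-\|\bv\|_p^p\big|\le\theta\|\bv\|_p^p$ for all $\bv\in\Sigma_k$.
\end{Lemma}

\begin{proof}
For all but at most $k^2\lceil\log_2N\rceil$ values of $u$, the values $P_i(u)$ with $i\in\supp\bv$ are distinct. For these $u$ we have $Q\sum_z|(\Psi\bv)_{u,z}|^p=\|\bv\|_p^p$. For every other $u$ the same quantity lies in $[0,k^{p-1}\|\bv\|_p^p]$ by H\"older's inequality. Now average over $u$.
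\end{proof}

\begin{Proposition}\label{prop:rip}
There is $\delta\ge(\eps/\log N)^{C_p}$ such that every $(2s,\delta)$-expander with $M$ buckets yields an $\eps$-embedding $f_0$ of $\Sigma_s$ in $\ell_p$ of dimension at most $M(\eps^{-1}\log N)^{C_p}$. If $p$ is rational and the expander can be constructed in deterministic polynomial time, then $f_0$ is explicit.
\end{Proposition}

\begin{proof}
Take $\theta=\eps/3$ in Proposition~\ref{prop:balance}, after repeating each function of the expander $1/\beta$ times so that $\beta D$ is an integer. Let $\Psi$ be given by Lemma~\ref{lem:inner} with $k=8LT$ and the smallest admissible prime $Q$. Let $\Psi_j$ consist of the columns of $\Psi$ indexed by $\Gamma_j$, and set
\begin{equation}\label{eq:f0}
f_0(\x):=D^{-1/p}\big(\Psi_j\,F(\x)|_j\big)_j .
\end{equation}
Every bucket of $F(\x)-F(\y)$ has at most $4LT$ nonzero entries. By Lemma~\ref{lem:inner} and \eqref{eq:F}, the ratio $\|f_0(\x)-f_0(\y)\|_p/\|\x-\y\|_p$ thus lies between $(1-\theta)^2\ge1-\eps$ and $(1+\theta)^2\le1+\eps$.

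The dimension is $MQ^2/\beta$, and each of $T$, $1/\beta$, $L$, $1/\delta$, and $Q$ is at most $(\eps^{-1}\log N)^{C_p}$. Apart from the final scalar factor, evaluating $f_0$ takes $T$ rounds of sorting and rational arithmetic, followed by additions.
\end{proof}

\subsection{From Sparse Vectors to All of $\R^N$}

For $u\in\R\cup\{+\infty\}$ let $\lambda=\min\{1,(u-1)_+\}$ and define
\[
\gamma(u):=\frac{(\lambda,1-\lambda)}{\|(\lambda,1-\lambda)\|_p}.
\]
This is an $8$-Lipschitz curve on the unit sphere of $\ell_p^2$. It equals $(0,1)$ for $u\le1$ and $(1,0)$ for $u\ge2$. For $\mu>0$ put $G_\mu(t):=t\,\gamma(|t|/\mu)$, and put $G_0(t):=(t,0)$. Then
\begin{equation}\label{eq:G}
\|G_\mu(t)\|_p=|t|,\qquad\|G_\mu(t)-(t,0)\|_p\le4\mu .
\end{equation}
Since $\gamma$ moves only on $[1,2]$, the function $G_\mu(t)$ is $17$-Lipschitz in $t$ and $32$-Lipschitz in $\mu$.

Given an integer $K$, we split $\y\in\R^N$ into a \textbf{head} and a \textbf{tail} by
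\[
(y_i^\hd,y_i^\tl):=G_{\mu}(y_i),\qquad\mu=\tau_K(\y).
\]
By (T1) we have $\y^\hd\in\Sigma_{2K}$. By (T2), a $K$-sparse vector is its own head and has zero tail.

\begin{Lemma}\label{lem:terminal}
Let $K=s+\lceil s(16/\eps)^p\rceil$, and let $f_0$ be an $\frac\eps2$-embedding of $\Sigma_{2K}$ in $\ell_p$. Then
\[
f(\y):=\big(f_0(\y^\hd),\ \|\y^\tl\|_p\big)
\]
is a terminal embedding of $\Sigma_s$ with distortion $\eps$. It is Lipschitz on $\R^N$ with a universal constant.
\end{Lemma}

\begin{proof}
Let $\x\in\Sigma_s$, $\y\in\R^N$, and $\mu=\tau_K(\y)$. Since $f(\x)=(f_0(\x),0)$, the distance $\|f(\y)-f(\x)\|_p$ is within a factor $1\pm\eps/2$ of
\[
\Big(\sum_i\|G_\mu(y_i)-(x_i,0)\|_p^p\Big)^{1/p}.
\]
By \eqref{eq:G}, the $i$-th norm in this sum equals $|y_i-x_i|$ if $x_i=0$, and differs from $|y_i-x_i|$ by at most $4\mu$ otherwise. The displayed quantity therefore differs from $\|\y-\x\|_p$ by at most $4\mu s^{1/p}$. If $\mu>0$, at least $K-s$ entries of $\y$ outside $\supp\x$ have modulus at least $\mu$. Hence $\mu(K-s)^{1/p}\le\|\y-\x\|_p$, and so $4\mu s^{1/p}\le\frac\eps4\|\y-\x\|_p$. This proves \eqref{eq:emb}.

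For the Lipschitz bound, let $\y,\z\in\R^N$ with $\mu=\tau_K(\y)\le\mu'=\tau_K(\z)$. By \eqref{eq:trim} we have $\mu'-\mu\le3K^{-1/p}\|\y-\z\|_p$. Replacing $\mu$ by $\mu'$ changes $G_\mu(y_i)$ only when $|y_i|>\mu$, hence for fewer than $2K$ indices. The total change has norm at most $32(2K)^{1/p}(\mu'-\mu)\le192\|\y-\z\|_p$. Then replacing $\y$ by $\z$ at the fixed level $\mu'$ costs at most $17\|\y-\z\|_p$. So $\y\mapsto(\y^\hd,\y^\tl)$ is Lipschitz with a universal constant, and the same holds for $f$.
\end{proof}

\subsection{Reaching the Optimal Dimension}

The map \eqref{eq:f0} spends polylogarithmically many coordinates on each bucket. For Theorem~\ref{thm:optimal} we spend a single coordinate, which records the extreme entries of the bucket. Maxima over buckets were used in \cite{SWZ}. They lose a coordinate that is hidden behind larger ones in many of its buckets. We therefore rotate such coordinates into a second, much sparser vector, which is then treated by a new expander. The rotation follows a logarithmic spiral, a classical device for near-isometries (see \cite{John,MMMR}). It is the source of the factor $e^{C_p/\eps}$.

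\begin{Lemma}\label{lem:spiral}
Let $0<\eta\le1/100$ and $\delta>0$ satisfy
\[
e^{-1/\eta}\le\eta^{p+2},\qquad4(\delta^{1/p}+\delta^{1/q})\le e^{-2/\eta}.
\]
Every $(2s,\delta)$-expander with $M$ buckets yields a $50\eta$-embedding $\Sigma_s\to\R^M\times\R^N$ in $\ell_p$ whose second component always has at most $\sqrt\delta\,s$ nonzero entries.
\end{Lemma}

\begin{proof}
Let $\nu_{ia}(\x)$ be the largest value of $|x_l|$ over the indices $l\ne i$ in bucket $j(i,a)$, or zero if there are none. For $x_i\ne0$ set
\[
\phi_i(\x):=\frac1D\sum_a\min\Big\{1,\frac{\nu_{ia}(\x)}{|x_i|}\Big\},\qquad\bu_i(\x):=\gamma\Big(\eta\log\frac1{\phi_i(\x)}\Big),
\]
and for $x_i=0$ set $\bu_i(\x):=(1,0)$. Define $Z(\x),Z'(\x)\in\R^N$ by $(Z(\x)_i,Z'(\x)_i):=x_i\bu_i(\x)$. Finally, let
\[
\Pi(\z)_j:=\max_{i\in\Gamma_j}(z_i)_+-\max_{i\in\Gamma_j}(-z_i)_+ ,
\]
with the value zero for an empty bucket. The embedding is $\x\mapsto\big(D^{-1/p}\Pi(Z(\x)),\,Z'(\x)\big)$.

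If $Z'(\x)_i\ne0$, then $\phi_i(\x)>e^{-2/\eta}$, so $i$ shares more than $e^{-2/\eta}D$ of its buckets with other elements of $\supp\x$. By Lemma~\ref{lem:collision} there are at most $2\delta e^{2/\eta}s$ such indices. This is at most $\sqrt\delta\,s$, because $\sqrt\delta\le\delta^{1/p}+\delta^{1/q}$.

Fix $\x,\y\in\Sigma_s$ and let $\bv=\x-\y$. The embedding is positively homogeneous, so we may assume $\|\bv\|_p=1$. Whenever we consider a single index $i$ below, we assume $|x_i|\ge|y_i|$. In the other case the roles of $\x$ and $\y$ are exchanged.

\smallskip\noindent\emph{Step 1: the rotation is nearly isometric.}
Put $t_i=\min\{|x_i|,|y_i|\}$ and
\[
W_{ia}:=\big|\min\{t_i,\nu_{ia}(\x)\}-\min\{t_i,\nu_{ia}(\y)\}\big|\le\nu_{ia}(\bv),\qquad w_i:=\frac1D\sum_aW_{ia}.
\]
If $W_{ia}\ne0$, then $i$ carries the unique largest modulus in bucket $j(i,a)$ for $\x$ or for $\y$. So each bucket of $W$ has at most two nonzero entries.

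We estimate $\|w\|_p$ by duality. Let $g\ge0$ be supported in $\supp\x\cup\supp\y$ with $\|g\|_q=1$, and put $\omega_i=g_i^q+|v_i|^p$. Let $A_j\ge B_j$ be the two largest values of $\omega$ in bucket $j$, padded with zeros if necessary. Then $\sum_jA_j\le2D$, and $\sum_jB_j\le2\delta D$ by Lemma~\ref{lem:collision}. Since $\nu_{ia}(\bv)$ comes from an index other than $i$, for $j=j(i,a)$ we have
\[
g_i\,\nu_{ia}(\bv)\le A_j^{1/q}B_j^{1/p}+A_j^{1/p}B_j^{1/q}.
\]
H\"older's inequality gives $\sum_ig_iw_i\le4(\delta^{1/p}+\delta^{1/q})$. Thus $\|w\|_p\le e^{-2/\eta}$.

Suppose $y_i\ne0$. Replacing $x_i$ by $y_i$ in $\phi_i(\x)$, with the numbers $\nu_{ia}(\x)$ fixed, multiplies it by a factor in $[1,|x_i|/|y_i|]$. Then replacing $\nu_{ia}(\x)$ by $\nu_{ia}(\y)$ changes it by at most $w_i/|y_i|$. The function $\phi\mapsto\gamma(\eta\log(1/\phi))$ is $8\eta e^{2/\eta}$-Lipschitz on $[0,1]$, and $|y_i|\log(|x_i|/|y_i|)\le|v_i|$. It follows that
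\begin{equation}\label{eq:rot}
\big\|x_i\bu_i(\x)-y_i\bu_i(\y)-v_i\bu_i(\x)\big\|_p=|y_i|\,\|\bu_i(\x)-\bu_i(\y)\|_p\le\rho_i:=8\eta\big(|v_i|+e^{2/\eta}w_i\big).
\end{equation}
This also holds when $y_i=0$. Since $\|\rho\|_p\le16\eta$ and the $\bu_i$ are unit vectors, $\x\mapsto(Z(\x),Z'(\x))$ is a $16\eta$-embedding of $\Sigma_s$.

\smallskip\noindent\emph{Step 2: the maxima preserve the first component.}
Let $\zeta=Z(\x)-Z(\y)$, so that $\|\zeta\|_p\le2$. Let $\Lambda_{ia}$ be the length of the part of the interval between $Z(\x)_i$ and $Z(\y)_i$ that lies in $[-\nu_{ia}(\x),\nu_{ia}(\x)]$. We claim that
\begin{equation}\label{eq:Lambda}
\Big(\frac1D\sum_a\Lambda_{ia}^p\Big)^{1/p}\le5\eta|\zeta_i|+\eta|v_i|+\rho_i .
\end{equation}
If $|Z(\x)_i|\le\eta|x_i|$, then \eqref{eq:rot} gives $\Lambda_{ia}\le|\zeta_i|\le\eta|v_i|+\rho_i$. Otherwise $\phi_i(\x)<e^{-1/\eta}$. By Markov's inequality, the fraction of indices $a$ with $\nu_{ia}(\x)>\eta^2|x_i|$ is then at most $\eta^p$, and these contribute at most $\eta|\zeta_i|$. For every other $a$ we have $\nu_{ia}(\x)\le\eta|Z(\x)_i|$. Hence $\Lambda_{ia}\le2\eta|Z(\x)_i|$, and $\Lambda_{ia}=0$ unless $|\zeta_i|\ge|Z(\x)_i|/2$. So $\Lambda_{ia}\le4\eta|\zeta_i|$, which proves \eqref{eq:Lambda}. In particular,
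\[
\|\Lambda\|_\av\le10\eta+\eta+16\eta=27\eta .
\]

Choose $\iota(j)$ as in Lemma~\ref{lem:collision} for the weights $|\zeta_i|^p$, and consider a bucket $j=(a,z)$ with $i=\iota(j)$. Replacing $Z(\y)_l$ by $Z(\x)_l$ for all $l\ne i$ changes $\Pi(Z(\y))_j$ by at most $2\|\zeta|_{\Gamma_j\setminus\{i\}}\|_p$. With these other entries fixed, $\Pi(\cdot)_j$ is a continuous piecewise linear function of the $i$-th entry with slopes $0$ and $1$. Its slope is $1$ outside $[-\nu_{ia}(\x),\nu_{ia}(\x)]$, because $|Z(\x)_l|\le|x_l|$. Therefore
\[
\big|\Pi(Z(\x))_j-\Pi(Z(\y))_j-\zeta_{i}\big|\le\Lambda_{ia}+2\big\|\zeta|_{\Gamma_j\setminus\{i\}}\big\|_p .
\]
Lemma~\ref{lem:collision} bounds the sum of the $p$-th powers of the last norms by $\delta D\|\zeta\|_p^p$. It also shows that $\frac1D\sum_j|\zeta_{\iota(j)}|^p$ lies between $(1-\delta)\|\zeta\|_p^p$ and $\|\zeta\|_p^p$. Using $\delta^{1/p}\le\eta$, we conclude that
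\[
\Big|D^{-1/p}\big\|\Pi(Z(\x))-\Pi(Z(\y))\big\|_p-\|\zeta\|_p\Big|\le27\eta+3\delta^{1/p}\|\zeta\|_p\le33\eta .
\]
Together with Step 1, this bounds the total error by $49\eta$.
\end{proof}

\begin{Proposition}\label{prop:optimal}
There is an $\eps$-embedding of $\Sigma_s$ in $\ell_p$ of dimension at most $e^{C_p/\eps}s\log(eN/s)$.
\end{Proposition}

\begin{proof}
For $t\ge1$ let $\eta_t=c_p\eps/t^2$ and $\delta_t=e^{-C_p/\eta_t}=\delta_1^{t^2}$. Choose $c_p\le1/200$ and $C_p$ so that every pair $(\eta_t,\delta_t)$ satisfies the hypotheses of Lemma~\ref{lem:spiral}. Put $s_1=s$ and $s_{t+1}=\lfloor\sqrt{\delta_t}\,s_t\rfloor$. Apply Lemma~\ref{lem:spiral} to $\Sigma_{s_1}$, then to the second component of the result, which lies in $\Sigma_{s_2}$, and continue until $s_t=0$. Distances change by a factor between $\prod_t(1-50\eta_t)\ge1-\eps$ and $\prod_t(1+50\eta_t)\le1+\eps$.

We use the expanders of Lemma~\ref{lem:expanders}(3). Since $1+\log u\le2\sqrt u$ for $u\ge1$, round $t$ contributes at most
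\[
C\delta_t^{-2}s_t\log\frac{eN}{s_t}\le2C\delta_t^{-2}\sqrt{\frac{s_t}{s}}\;s\log\frac{eN}{s}\le2C\,\delta_1^{\kappa(t)}\,s\log\frac{eN}{s}
\]
coordinates, where $\kappa(t)=\frac14\sum_{l<t}l^2-2t^2$. This is a cubic polynomial with positive leading coefficient, so $\sum_t\delta_1^{\kappa(t)}\le\delta_1^{-C}\le e^{C_p/\eps}$.
\end{proof}

\subsection{Proofs of the Main Results}

Below, $K$ is the integer of Lemma~\ref{lem:terminal}, and $s'=\min\{2K,N\}$. Thus $\Sigma_{2K}=\Sigma_{s'}$ and $s\le s'\le C_p\eps^{-p}s$.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Apply Proposition~\ref{prop:rip} with sparsity $s'$ and distortion $\eps/2$, using the expanders of Lemma~\ref{lem:expanders}(1) or (2). Then apply Lemma~\ref{lem:terminal}. This gives the two bounds on $m$ and the Lipschitz property. For rational $\y$, the level $\tau_K(\y)$ and the support of $\y^\hd$ can be computed exactly, and the entries of the head and tail can be computed to any precision. Since $f_0$ is explicit and Lipschitz on $\Sigma_{s'}$, the map $f$ is explicit.
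\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
The decoder is a version of iterative hard thresholding \cite[Chapter 6]{FR}. In the construction of $f$ we now have $\theta=1/24$. Let $k=4LT$, and let $H_k$ keep the $k$ largest entries of a vector in modulus.

We first recall a standard estimate. If $\bu$ is $k$-sparse, then $\|H_k\z-\bu\|_2\le2\|(\z-\bu)|_I\|_2$, where $I=\supp\bu\cup\supp H_k\z$. Lemma~\ref{lem:inner} holds for $2k$-sparse vectors and $|I|\le2k$. Hence, for every vector $\mathbf{n}$,
\begin{equation}\label{eq:onestep}
\big\|H_k\big(\Psi_j^T(\Psi_j\bu+\mathbf{n})\big)-\bu\big\|_2\le2\theta\|\bu\|_2+3\|\mathbf{n}\|_2 .
\end{equation}

Let $\x=H_s\y$, and let $\z$ be the input $f(\y)+\be$ without its last coordinate. By the terminal property, $\z=f_0(\x)+\be'$ with $\|\be'\|_2\le\frac54\sigma_s(\y)+\|\be\|_2$. Start from $\x^0=0$. Given $\x^t$, define an array $V$ and the next iterate by
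\[
V|_j:=H_k\Big(\sqrt D\,\Psi_j^T\big(\z-f_0(\x^t)\big)_j\Big),\qquad\x^{t+1}:=H_s\Big(\x^t+\Big(\frac1D\sum_aV_{ia}\Big)_{i}\Big),
\]
where the subscript $j$ selects the $j$-th block in \eqref{eq:f0}. Apply \eqref{eq:onestep} to each bucket of $F(\x)-F(\x^t)$ and use \eqref{eq:F}. This gives
\[
\|V-J(\x-\x^t)\|_\av\le\big(2\theta(1+\theta)+\theta\big)\|\x-\x^t\|_2+3\|\be'\|_2 .
\]
Averaging over $a$ does not increase the norm, and $H_s$ at most doubles the distance to $\x\in\Sigma_s$. So $\|\x^{t+1}-\x\|_2\le\frac12\|\x^t-\x\|_2+6\|\be'\|_2$. It follows that $\|\x^t-\x\|_2\le2^{-t}\|\y\|_2+12\|\be'\|_2$, and adding $\|\x-\y\|_2=\sigma_s(\y)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Apply Lemma~\ref{lem:terminal} to an $\frac\eps2$-embedding of $\Sigma_{s'}$. Proposition~\ref{prop:optimal} gives the first bound on $m$. Proposition~\ref{prop:rip} with the expanders of Lemma~\ref{lem:expanders}(3) gives the second.

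The converse is the usual packing argument. We have $m\ge s$ because $\Sigma_s$ contains an $s$-dimensional subspace. For $s<N$ there are at least $(N/4s)^{s/2}$ subsets of $[N]$ of size $s$ whose pairwise intersections have fewer than $s/2$ elements \cite[Lemma 10.12]{FR}. The distances between their indicator vectors lie in $[s^{1/p},2s^{1/p}]$. Their images are therefore $\frac12s^{1/p}$-separated and lie in a ball of radius $3s^{1/p}$. Comparing volumes gives $(N/4s)^{s/2}\le13^m$. Together with $m\ge s$, this yields $m\ge cs\log(eN/s)$.
\end{proof}

\section{Explicit Terminal Embeddings of Low-Rank Matrices}\label{sec:rank}

In this section $p=2$, and $\|\cdot\|_F$ and $\|\cdot\|_\op$ denote the Frobenius and operator norms. The buckets are replaced by sketches $Y\mapsto S_aYS_a^*$, most of which are accurate for any given pair of low-rank matrices. The remaining sketches may be far too large, and we control them by a nonlinear regularization. We write $\mathbb{E}_a$ for the average over $a$.

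\subsection{Sketches That Are Accurate on Average}

The next lemma is essentially due to Indyk \cite{Indyk}; see also Fawzi, Hayden, and Sen \cite{FHS}. We include the argument in the form that we need. It uses the extractors of \cite{GUV}, which can be stated as follows. For integers $1\le h\le\ell$ and $\delta\in(0,1/2)$, there is a polynomial-time computable map $\mathrm{Ext}\colon\{0,1\}^\ell\times[D]\to[B]$ with $D\le(\ell/\delta)^C$ and $B=2^{\lceil h/2\rceil}$. If a distribution on $\{0,1\}^\ell$ has all its probabilities at most $2^{-h}$, and the second argument is independent and uniform, then the output is within total variation distance $\delta$ of uniform.

\begin{Lemma}\label{lem:indyk}
Fix $\alpha>0$. For $n\ge3$ and $\delta\in(0,1/2)$ there are explicit matrices $S_1,\dots,S_M\in\mathbb{C}^{k\times n}$ with $Mk^2\le n^{1+\alpha}(\delta^{-1}\log n)^{C_\alpha}$ such that
\begin{equation}\label{eq:avg}
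\mathbb{E}_a\big|\|S_a\bv\|_2^2-\|\bv\|_2^2\big|\le\delta\|\bv\|_2^2\qquad\forall\,\bv\in\mathbb{C}^n .
\end{equation}
\end{Lemma}

\begin{proof}
Let $t=\lceil2/\delta\rceil$, choose a prime $Q$ between $\max\{n,t\}$ and $2\max\{n,t\}$, and regard $\mathbb{C}^n$ as a subspace of $\mathbb{C}^Q$. The vectors
\[
\psi_{l,u}=Q^{-1/2}\big(e^{2\pi\mathrm{i}(lx^2+ux)/Q}\big)_{x\in\mathbb{F}_Q}\qquad(0\le l<t,\ u\in\mathbb{F}_Q)
\]
form $t$ orthonormal bases, and inner products between different bases have modulus $Q^{-1/2}$. For a unit vector $\bv$, the numbers $|\langle\bv,\psi_{l,u}\rangle|^2/t$ form a probability distribution. Fewer than $\sqrt Q$ of them exceed $Q^{-1/2}$. By Gershgorin's theorem applied to the corresponding Gram matrix, these have total mass at most $2/t\le\delta$. So the distribution is within $\delta$ of one whose probabilities are all at most $Q^{-1/2}$.

Encode the pairs $(l,u)$ in binary, and take an extractor with $h=\lfloor\frac12\log_2Q\rfloor$. For $z\in[B]$, let $S_z\bv$ list the numbers $\sqrt{B/(tD)}\,\langle\bv,\psi_{l,u}\rangle$ over all triples $(l,u,y)$ with $\mathrm{Ext}((l,u),y)=z$. Then $\|S_z\bv\|_2^2/B$ is the probability of the output $z$, so \eqref{eq:avg} holds with $2\delta$. At most a fraction $\delta$ of the matrices $S_z$ have more than $k=\lceil tQD/(\delta B)\rceil$ rows. Replace these by zero, and pad the others with zero rows. Now \eqref{eq:avg} holds with $3\delta$, and
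\[
k\le n^{3/4}(\delta^{-1}\log n)^C,\qquad Bk\le n(\delta^{-1}\log n)^C .
\]

Apply the same construction to $\mathbb{C}^k$ and take all products of the resulting matrices. Repeat for $J_\alpha$ rounds in total, where $(3/4)^{J_\alpha}\le\alpha$. The final family satisfies $k\le n^\alpha(\delta^{-1}\log n)^{C_\alpha}$ and $Mk\le n(\delta^{-1}\log n)^{C_\alpha}$. By the triangle inequality its error is at most $(1+3\delta)^{J_\alpha}-1\le C_\alpha\delta$. Rescaling $\delta$ finishes the proof.
\end{proof}

\subsection{Regularized Sketches and the Proof of Theorem~\ref{thm:rank}}

For a matrix $S\in\mathbb{C}^{k\times n}$ and a Hermitian $Y\in\mathbb{C}^{n\times n}$, define
\[
\mu_S(Y):=\min_{\|V\|_\op\le2}\|(S-V)Y\|_\op,\qquad g_S(Y):=SY\big(Y+\mathrm{i}\mu_S(Y)I\big)^{-1}YS^* .
\]
When $\mu_S(Y)=0$ we use the limiting value $g_S(Y)=SYS^*$. This is the case whenever $S$ has norm at most $2$ on the range of $Y$.

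\begin{Lemma}\label{lem:resolvent}
If $Y,Y'$ are Hermitian of rank at most $\ell$, where $\ell\ge1$, then
\[
\|g_S(Y)-g_S(Y')\|_F\le C\sqrt\ell\,\big(\|S(Y-Y')\|_F+\|Y-Y'\|_F\big).
\]
\end{Lemma}

\begin{proof}
Take $\mu>\mu_S(Y)$, and put $A=SY$ and $\mathcal{R}=(Y+\mathrm{i}\mu I)^{-1}$. Define $\mu'$, $A'$, and $\mathcal{R}'$ in the same way from $Y'$. For every vector $\bu$,
\[
\|A\bu\|_2\le2\|Y\bu\|_2+\mu\|\bu\|_2\le3\|(Y\pm\mathrm{i}\mu I)\bu\|_2 .
\]
Thus $\|\mathcal{R}A^*\|_\op\le3$, and likewise $\|A'\mathcal{R}'\|_\op\le3$. The resolvent identity gives
\[
A\mathcal{R}A^*-A'\mathcal{R}'A'^*=(A-A')\mathcal{R}A^*+A'\mathcal{R}'(A-A')^*-A'\mathcal{R}'\big(Y-Y'+\mathrm{i}(\mu-\mu')I\big)\mathcal{R}A^* .
\]
Since $A$ has rank at most $\ell$, the right side has Frobenius norm at most
\begin{equation}\label{eq:res}
6\|S(Y-Y')\|_F+9\|Y-Y'\|_F+9\sqrt\ell\,|\mu-\mu'| .
\end{equation}
Now let $\mu\downarrow\mu_S(Y)$ and $\mu'\downarrow\mu_S(Y')$. The claim follows because
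\[
|\mu_S(Y)-\mu_S(Y')|\le\|S(Y-Y')\|_\op+2\|Y-Y'\|_\op .\qedhere
\]
\end{proof}

\begin{Proposition}\label{prop:rank}
If $S_1,\dots,S_M$ satisfy \eqref{eq:avg} with $\delta\le c\,\eps^2/\ell^3$, then $f_0(Y):=M^{-1/2}(g_{S_a}(Y))_{a\le M}$ is an $\eps$-embedding of the Hermitian matrices of rank at most $\ell$ into $\mathbb{C}^{Mk^2}\cong\R^{2Mk^2}$.
\end{Proposition}

\begin{proof}
Fix two such matrices $Y\neq Y'$, and let $P$ be the orthogonal projection onto the sum of their ranges. Put
\[
\xi_a=\|P(S_a^*S_a-I)P\|_\op,\qquad d_a=\frac{\|g_{S_a}(Y)-g_{S_a}(Y')\|_F^2}{\|Y-Y'\|_F^2}.
\]
In an orthonormal basis of the range of $P$, the operator $P(S_a^*S_a-I)P$ has at most $4\ell^2$ entries. By \eqref{eq:avg} and polarization, each has average modulus at most $2\delta$. So $\mathbb{E}_a\xi_a\le8\ell^2\delta$.

If $\xi_a\le\eps/6$, then $g_{S_a}(Y)-g_{S_a}(Y')=S_a(Y-Y')S_a^*$. In this case $(1-\xi_a)^2\le d_a\le(1+\xi_a)^2$, and so $|d_a-1|\le\eps/2$. If $\xi_a>\eps/6$, Lemma~\ref{lem:resolvent} gives $|d_a-1|\le C\ell(1+\xi_a)\le C\ell\xi_a/\eps$. Therefore
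\[
|\mathbb{E}_ad_a-1|\le\frac\eps2+\frac{C\ell^3\delta}{\eps}\le\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The linear isometry $Y\mapsto2^{-1/2}\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ reduces the problem to symmetric $2n\times2n$ matrices, with terminals of rank at most $s:=2r$. Let $K=s+\lceil s(16/\eps)^2\rceil$. For a symmetric $Y$, let $\mu$ be the trimmed mean $\tau_K$ of its eigenvalues, and define $Y^\hd$ and $Y^\tl$ by applying the two components of $G_\mu$ to $Y$. Then $Y^\hd$ has rank less than $2K$, and $\|Y^\hd\|_F^2+\|Y^\tl\|_F^2=\|Y\|_F^2$. Take $f_0$ from Proposition~\ref{prop:rank} with $\ell=2K$ and distortion $\eps/2$, and set
\[
f(Y):=\big(f_0(Y^\hd),\ \|Y^\tl\|_F\big).
\]
Lemma~\ref{lem:indyk} gives the claimed dimension.

Let $X$ be symmetric of rank at most $s$. Then $f(X)=(f_0(X),0)$, and
\begin{equation}\label{eq:matrix}
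\|Y^\hd-X\|_F^2+\|Y^\tl\|_F^2=\|Y-X\|_F^2+2\langle Y-Y^\hd,X\rangle .
\end{equation}
Let $P$ be the spectral projection of $Y$ for the interval $[-2\mu,2\mu]$, and let $P'$ be the orthogonal projection onto the range of $PXP$. Since $P'$ has rank at most $s$,
\[
\|PXP\|_F\le\|P'P(X-Y)P\|_F+\|P'PYP\|_F\le\|Y-X\|_F+2\mu\sqrt s .
\]
The matrix $Y-Y^\hd$ equals $P(Y-Y^\hd)P$ and has operator norm at most $2\mu$. Hence
\[
|\langle Y-Y^\hd,X\rangle|\le2\mu\sqrt s\,\big(\|Y-X\|_F+2\mu\sqrt s\big).
\]
The Eckart--Young theorem gives $\mu\sqrt{K-s}\le\|Y-X\|_F$, so $\mu\sqrt s\le\frac{\eps}{16}\|Y-X\|_F$. The last term in \eqref{eq:matrix} is therefore at most $\frac\eps3\|Y-X\|_F^2$ in modulus. Combined with the distortion $\eps/2$ of $f_0$, this proves the terminal property.

The Lipschitz bound follows as in Lemma~\ref{lem:terminal}, using two standard facts. The ordered eigenvalues are $1$-Lipschitz from the Frobenius norm to $\ell_2$, by the Hoffman--Wielandt inequality. Also, a Lipschitz function applied to symmetric matrices keeps its Lipschitz constant in the Frobenius norm.

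It remains to check explicitness. The matrices $Y^\hd$ and $Y^\tl$ can be computed to any precision from an approximate spectral decomposition. Each $\mu_{S_a}$ is the minimum of a Lipschitz convex function over an operator norm ball, so it can be approximated from above in polynomial time. Finally, \eqref{eq:res} holds for all Hermitian matrices with $\ell=2n$. It shows that a small error in $Y^\hd$, or a small strict overestimate of $\mu_{S_a}$, is magnified by at most a polynomial factor.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGR} Z.~Allen-Zhu, R.~Gelashvili, and I.~Razenshteyn. Restricted isometry property for general $p$-norms. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem{BZ} B.~Bauwens and M.~Zimand. Universal almost optimal compression and Slepian--Wolf coding in probabilistic polynomial time. \emph{J. ACM}, 70, 2023.

\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Proc. 46th Allerton Conference}, 2008.

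\bibitem{BDFKK} J.~Bourgain, S.~Dilworth, K.~Ford, S.~Konyagin, and D.~Kutzarova. Explicit constructions of RIP matrices and related problems. \emph{Duke Math. J.}, 159, 2011.

\bibitem{CP} E.~J. Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{CT} E.~J. Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem{CRVW} M.~Capalbo, O.~Reingold, S.~Vadhan, and A.~Wigderson. Randomness conductors and constant-degree lossless expanders. In \emph{Proc. STOC}, 2002.

\bibitem{CIR} R.~Chiclana, M.~A. Iwen, and M.~P. Roach. On outer bi-Lipschitz extensions of linear Johnson-Lindenstrauss embeddings of subsets of $\R^N$. arXiv:2403.03969, 2024.

\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore. Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.}, 22, 2009.

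\bibitem{DeVore} R.~A. DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity}, 23, 2007.

\bibitem{EFN} M.~Elkin, A.~Filtser, and O.~Neiman. Terminal embeddings. \emph{Theoret. Comput. Sci.}, 697, 2017.

\bibitem{EIO} L.~Engebretsen, P.~Indyk, and R.~O'Donnell. Derandomized dimensionality reduction with applications. In \emph{Proc. SODA}, 2002.

\bibitem{FHS} O.~Fawzi, P.~Hayden, and P.~Sen. From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking. \emph{J. ACM}, 60, 2013.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Gamarnik} D.~Gamarnik. Explicit construction of RIP matrices is Ramsey-hard. \emph{Comm. Pure Appl. Math.}, 73, 2020.

\bibitem{GUV} V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56, 2009.

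\bibitem{Indyk} P.~Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. In \emph{Proc. STOC}, 2007.

\bibitem{IST} M.~Iwen, B.~Schmidt, and A.~Tavakoli. Lower bounds on the low-distortion embedding dimension of submanifolds of $\R^n$. arXiv:2105.13512, 2021.

\bibitem{John} F.~John. Rotation and strain. \emph{Comm. Pure Appl. Math.}, 14, 1961.

\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.

\bibitem{LV} Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem{MMMR} S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{Proc. STOC}, 2018.

\bibitem{MRS} D.~Musatov, A.~Romashchenko, and A.~Shen. Variations on Muchnik's conditional complexity theorem. \emph{Theory Comput. Syst.}, 49, 2011.

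\bibitem{NN} S.~Narayanan and J.~Nelson. Optimal terminal dimensionality reduction in Euclidean space. In \emph{Proc. STOC}, 2019.

\bibitem{SWZ} S.~Silwal, D.~P. Woodruff, and Q.~Zhang. Beyond worst-case dimensionality reduction for sparse vectors. In \emph{Proc. ICLR}, 2025.

\end{thebibliography}

\end{document}
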